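# Value iteration for hidden information problems with utility unbounded below

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study value iteration for a single agent whose private type follows a finite Markov chain with positive transition probabilities. Values are private and discounting is common. First best welfare is finite at every positive Pareto weight, and unbounded punishments are available at negligible cost per unit of utility. The coercivity hypothesis in the convergence theorem of Messner, Pavoni and Sleet fails in every such problem. For initial functions meeting a finiteness and a linear growth requirement, we give a necessary and sufficient condition for epiconvergence to the closed value function. No concavity, continuity or compactness is assumed. We also bound the error and, under convexity, obtain convergence of dual value iteration without a Slater condition.

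## 1 Introduction

Dynamic incentive problems are usually solved by iterating a Bellman operator on functions of promised utility. The resulting functions may take the value $-\infty$, and standard contraction arguments do not apply. Messner, Pavoni and Sleet (2011), henceforth MPS, prove that the iterates nevertheless epiconverge to the true value function (their Theorems 9 and 10). They start from an upper semicontinuous function that lies above both the true value function and its own image. They also require level boundedness and *coercivity in expectation*. With common discounting, coercivity says that large promises of either sign are superlinearly costly.

Coercivity prevents the planner from rolling a promise over forever. It fails in the two hidden information examples of MPS when utility is logarithmic, has constant relative risk aversion above one, or is exponential on the real line. Very low promises are then cheap, and the Bellman equation permits threats that are never carried out. With persistent types these threats may depend on the agent's type, so a single adjustment of his consumption cannot replace them.

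We resolve the convergence question for this class of problems, under the assumptions listed in the abstract. Let $W$ be an initial function and let $Z(W)$ be the set of positive Pareto weights at which it assigns finite welfare. Suppose that $Z(W)$ has more than one point and that some promise has finite value after every shock. Theorem 1 shows that **value iteration from $W$ epiconverges to the closed value function if and only if every positive weight belongs to $Z(T^nW)$ for some $n$**, where $T$ is the Bellman operator. The first best value function meets this condition, as does the terminal function of the finite horizon problem. The action set is arbitrary, and $W$ need not be semicontinuous, concave, or an upper bound.

The theorem rests on a construction that converts any long finite contract with unsecured terminal promises into an exactly incentive compatible plan (Theorem 2). At late dates the agent is offered the option of leaving for a fine. Fines are chosen backwards so that the error in promised utility contracts each period. Further fines, proportional to cost, keep his new reporting strategy from hurting the planner. All fines are finally collected through real punishments.

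MPS allow several agents, unequal discounting and more general objectives and constraints. We do not, so our theorem does not contain theirs. It settles a case that theirs excludes and that includes the standard specifications of their leading examples.

Section 2 discusses related work and Section 3 sets out the model. Section 4 treats primal iteration and Section 5 dual iteration. The longer proofs are in Appendix A.

## 2 Literature

Thomas and Worrall (1990) and Atkeson and Lucas (1992) allow unbounded utility with independent shocks, where the promise is a scalar. Fernandes and Phelan (2000) develop the recursive formulation for persistent shocks. Bloedel, Krishna and Leukhina (2025) characterize optimal recursive contracts with Markov types under regularity conditions. Our concern is the prior question of which value function the recursion computes.

Pavoni, Sleet and Messner (2018) and Marcet and Marimon (2019) obtain contractions on spaces of real-valued functions of weights. Bloise and Siconolfi (2022) give another recursive method based on welfare weights. Shen, Kübler and Zhou (2026) identify dual values with lottery values for finite action sets and bounded payoffs. In our setting payoffs are unbounded and the true dual value function is infinite at some weights.

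The closest approximation result is in the preprint *Optimal insurance with persistent private information* (2026). In a continuous-time taste shock economy, it shows that incentive compatible contracts of finite duration approach optimal welfare. It recovers the optimum from finite horizon problems with feasible, incentive compatible continuations. We allow general preferences and terminal values that no incentive compatible continuation attains, as is needed for iteration from the first best. We also approximate the whole value function.

Two ideas are borrowed. Sharing profit with an agent to repair approximate incentive compatibility is due to Madarász and Prat (2017) and appears in Balcan et al (2008), where it is credited to Nisan. The estimate in Lemma 2 is in the spirit of Birkhoff's (1957) contraction theorem for positive matrices.

## 3 Framework

### 3.1 Shocks, plans and payoffs

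The agent privately observes a Markov chain $\{\theta_t\}$ on $\mathbb K=\{1,\dots,K\}$. Its transition matrix $\pi$ has rows $\pi_k$, and the seed $\theta_0=j$ is known. The discount factor is $\beta\in(0,1)$. An action $a$ in an arbitrary non-empty set $A$ gives type $k$ utility $r_k(a)\in\mathbb R$ and costs the planner $c(a)\in\mathbb R$. Write $r=(r_k)_k$. Norms are maximum norms, $\mathbf 1$ is the vector of ones, and positive parts and maxima of vectors are taken by coordinate.

A *plan* assigns an action $a(h)$ to each non-empty report history $h$. With $\theta^s=(\theta_1,\dots,\theta_s)$, its continuation payoffs after $h$ are

$$R_k(h)=\sum_{s\ge1}\beta^{s-1}E[r_{\theta_s}(a(h\theta^s))\mid\theta_1=k],\qquad F_k(h)=-\sum_{s\ge1}\beta^{s-1}E[c(a(h\theta^s))\mid\theta_1=k].$$

These series are required to converge. For $\varepsilon\ge0$ and promises $w(h)\in\mathbb R^K$, consider the constraints

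$$w_k(h)=r_k(a(hk))+\beta\pi_k\cdot w(hk),\qquad w_k(h)+\varepsilon\ge r_k(a(hm))+\beta\pi_k\cdot w(hm),\quad k,m\in\mathbb K. \tag{1}$$

A plan is *incentive compatible* if (1) holds at every history with $w(h)=R(h)$ and $\varepsilon=0$. The value function is

$$S_j(w)=\sup\{\pi_j\cdot F(\varnothing): \text{the plan is incentive compatible and } R(\varnothing)=w\},$$

where $\sup\emptyset=-\infty$. Let $\bar S_j$ be its upper semicontinuous envelope, the *closed value function*.

The social payoff $\lambda r_k(a)-c(a)$ of the MPS examples is covered. It adds $\lambda\pi_j\cdot w$ to every value function, and this shift commutes with the Bellman operator.

### 3.2 Assumptions and examples

Let $H(z)=\sup_{k,a}\{zr_k(a)-c(a)\}$. The following are maintained throughout.

**Assumption 1.** *All entries of $\pi$ are positive.*

**Assumption 2.** *$H(z)<\infty$ for $z>0$, and $H(z)=\infty$ for $z<0$.*

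The first half of Assumption 2 makes first best welfare finite at positive weights. It gives

$$\bar S_j(w)+z\pi_j\cdot w\le H(z)/(1-\beta),\qquad z>0. \tag{2}$$

The second half says that severe punishments are cheap.

**Examples.** Let $v$ be increasing, concave and unbounded below on $(0,\infty)$, with $v'(\infty)=0$. Assumption 2 holds in each of the following models, where $\hat\theta_k>0$ and $Q>0$.

- Taste shocks: $r_k=\hat\theta_kv(x)$ and $c=Qx$.
- Hidden endowments: $r_k=v(x+\hat\theta_k)$ and $c=x$, with $x>-\min_k\hat\theta_k$.
- Hidden productivity: $r_k=v(x)-g(y/\hat\theta_k)$ and $c=x-y$, with $g$ finite, convex and superlinear on $\mathbb R_+$.

It also holds for $v(x)=-e^{-x}$ on $\mathbb R$. □

Fix an action $a^\circ$. Playing it forever gives the utility vector $R^\circ=\sum_{t\ge0}\beta^t\pi^tr(a^\circ)$ and the payoff $F^\circ=-c(a^\circ)/(1-\beta)$. A plan is *simple* if it prescribes $a^\circ$ at all histories beyond some date. By backward induction, a simple incentive compatible plan deters every reporting strategy.

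**Lemma 1.** *For every $n\ge1$, $\Phi\ge0$ and $\xi>0$ there are actions $\{b_t\}_{t>n}$, all but finitely many equal to $a^\circ$, such that*

$$\Big\|\sum_{t>n}\beta^{t-1}\pi^{t-n}\big(r(b_t)-r(a^\circ)\big)+\Phi\mathbf 1\Big\|\le\xi,\qquad\sum_{t>n}\beta^{t-1}\big(c(b_t)-c(a^\circ)\big)\le\xi.$$

*Proof.* See Appendix A. □

*Remark 1.* Take $n=1$, $\xi=1$ and $\Phi=\beta^{-t}$. This gives promises $w^t$ with $\beta^t\|w^t\|\to1$ and with $S_j(w^t)$ bounded below. For any $W\ge S$, the numbers $-\beta^tW_j(w^t)$ are then bounded above, also after the shift by $\lambda\pi_j\cdot w$. Coercivity in expectation requires them to tend to $\infty$. So no initial function satisfies the hypotheses of Theorem 9 of MPS.

### 3.3 Bellman operators

For $W=\{W_j\}$ with $W_j:\mathbb R^K\to[-\infty,\infty)$, let

$$(T_\varepsilon W)_j(w)=\sup\sum_k\pi_{jk}\big[-c(a(k))+\beta W_k(w(k))\big],$$

subject to (1) at $h=\varnothing$ and $w(\varnothing)=w$. The promise domain operator of MPS is $T=T_0$. These operators are monotone and $S\le TS$. Define

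$$M(W,z)=\max_j\sup_w\{W_j(w)+z\pi_j\cdot w\},\qquad Z(W)=\{z>0:M(W,z)<\infty\}.$$

The set $Z(W)$ is an interval.

**Definition 1.** $W$ is *admissible* if $Z(W)$ has more than one point and there is a $w^\circ$ at which every $W_j$ is finite.

Promise keeping implies that any feasible choice satisfies

$$-c(a(k))+\beta W_k(w(k))+zw_k\le H(z)+\beta M(W,z). \tag{3}$$

Hence, for all $n$,

$$M(T_\varepsilon^nW,z)\le\max\{M(W,z),\,H(z)/(1-\beta)\}. \tag{4}$$

So $Z(T^nW)$ increases with $n$. Pooling on $(a^\circ,w^\circ)$ is always feasible at the promise $r(a^\circ)+\beta\pi w^\circ$, so $T_\varepsilon$ preserves admissibility.

An *$n$-stage contract* consists of actions $a(h)$, $1\le|h|\le n$, and promises $w(h)$, $0\le|h|\le n$, satisfying (1) for $|h|<n$. Its payoff is

$$E\Big[-\sum_{t=1}^n\beta^{t-1}c(a(\theta^t))+\beta^nW_{\theta_n}(w(\theta^n))\Big].$$

By induction, $(T_\varepsilon^nW)_j(w)$ is the supremum of this payoff over contracts with $w(\varnothing)=w$.

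## 4 Dynamic programming

### 4.1 Convergence of value iteration

Write $W^n\to\bar S$ if each $-W_j^n$ epiconverges to $-\bar S_j$. That is, for all $j$ and $w$:

1. $\limsup W^n_j(w^n)\le\bar S_j(w)$ for every sequence $w^n\to w$;
2. $\liminf W^n_j(w^n)\ge\bar S_j(w)$ for some sequence $w^n\to w$.

Epi-limits are always semicontinuous, which is why $\bar S$ replaces $S$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $W$ be admissible. Then*

$$T^nW\to\bar S\quad\Longleftrightarrow\quad\bigcup_{n\ge0}Z(T^nW)=(0,\infty).$$

*If $Z(W)=(0,\infty)$, then also $(T_{\varepsilon_n})^nW\to\bar S$ whenever $\varepsilon_n\downarrow0$. Restricting attention to simple plans leaves $\bar S$ unchanged.*

*Proof.* See Appendix A. □

The condition $Z(W)=(0,\infty)$ holds for the first best value function, by the argument giving (2). It also holds for the function equal to $0$ at $w=0$ and to $-\infty$ elsewhere, whose iterates are the finite horizon values. Both functions are admissible.

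**Corollary 1.** *Let $W$ be admissible with $Z(W)=(0,\infty)$. If $W\le TW$, then $W\le\bar S$. If $W=TW$, then the upper semicontinuous envelope of $W$ is $\bar S$.*

*Proof.* In the first case $W\le T^nW$ for all $n$. In the second the iterates are constant. Apply Theorem 1. □

*Remark 2.* Suppose $r\le0$. Let $\tilde S$ be the value of the problem in which the planner chooses actions and non-positive promises subject only to (1) with $\varepsilon=0$, and maximizes the upper limit of her partial payoffs. No transversality condition is imposed. Then $S\le\tilde S\le T\tilde S$. Since $\pi_j\cdot w$ is at most every partial sum of expected discounted utility, $\tilde S$ satisfies (2). Corollary 1 gives $\tilde S\le\bar S$. Thus dropping transversality does not change the closed value function.

The next example shows that level boundedness cannot replace the condition of Theorem 1.

**Example.** Let $b=\max\{H(1/2),H(2)\}/(1-\beta)$ and

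$$W_j(w)=b+\sum_k\pi_{jk}\min\{-w_k/2,\,-2w_k\}.$$

Then $W\ge S$, and $TW\le W$ by (3). After the shift with $\lambda=1$, $W$ is continuous and concave with bounded upper level sets. In the logarithmic taste shock model, all hypotheses of Theorem 8 of MPS hold.

Now let $y>0$. Pooling on $a^\circ$ with terminal promise $R^\circ-\beta^{-n}y\mathbf 1$ gives

$$\liminf_n(T^nW)_j(R^\circ-y\mathbf 1)\ge F^\circ+y/2.$$

By (2) with $z=1/4$, this exceeds $\bar S_j(R^\circ-y\mathbf 1)$ for large $y$. In particular, convexity and level boundedness, offered as a sufficient condition for coercivity in Remark 4 of MPS, do not suffice under common discounting. □

### 4.2 Error bounds

Let $\phi=\min_{i,k,l}\pi_{kl}/\pi_{il}\in(0,1]$ and $\gamma=1-\phi^2$. In the next lemma, $w$ is a target promise and $x$ is what a mechanism delivers. Allowing the agent to leave for $R^\circ$ on payment of a suitable fine $y$ closes a fixed fraction of the gap, up to a term that vanishes when $w\le R^\circ$.

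**Lemma 2.** *Let $x\le w$ in $\mathbb R^K$. There is a $y\ge0$ such that $u=\max\{x,R^\circ-y\mathbf 1\}$ satisfies*

$$0\le\pi(w-u)\le\gamma\,\pi(w-x)+\pi(w-R^\circ)^+.$$

*Proof.* The vector $u$ is continuous and non-increasing in $y$, and equals $x$ for large $y$. Take the least $y\ge0$ with $\pi u\le\pi w$. If $y=0$, then $w-u\le w-R^\circ$ and the bound follows. Otherwise $\pi_i\cdot u=\pi_i\cdot w$ for some $i$. Since $u-x$ and $w-x$ are non-negative, every $k$ satisfies

$$\pi_k\cdot(u-x)\ge\phi\,\pi_i\cdot(u-x)=\phi\,\pi_i\cdot(w-x)\ge\phi^2\,\pi_k\cdot(w-x).$$

Subtract this from $\pi_k\cdot(w-x)$. □

Given $W$, put $G(z)=\max\{1,H(z),M(W,z)\}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $W$ be admissible, let $z_1<z_2$ belong to $Z(W)$, and let $N>0$. Take $z,L\in Z(W)$, $\kappa\in(0,1/2]$, $\varepsilon\ge0$ and $n\ge1$ such that*

$$\delta:=z+\kappa G(z)+\frac1{\kappa^2n}+\frac1\kappa\Big(\varepsilon+\frac1L+\beta^{n/2}\big(G(z)+G(L)\big)\Big)\le1.$$

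*If $\|w\|\le N$ and $-N\le P<(T_\varepsilon^nW)_j(w)$, there is a simple incentive compatible plan with*

$$\|R(\varnothing)-w\|\le C\delta,\qquad\pi_j\cdot F(\varnothing)\ge P-C\delta.$$

*The constant $C$ depends only on the primitives, $N$, $z_1$, $z_2$ and an upper bound for $G(z_1)$ and $G(z_2)$.*

*Proof.* See Appendix A. □

If $Z(W)=(0,\infty)$, then $\delta$ is made arbitrarily small by choosing in turn $z$ small, $\kappa$ small, $L$ large, and finally $\varepsilon$ small and $n$ large.

## 5 Duality

For weights $\zeta\in\mathbb R^K$, define

$$W_j^*(\zeta)=\sup_w\Big\{W_j(w)+\sum_k\pi_{jk}\zeta_kw_k\Big\}.$$

Then $V=S^*=\bar S^*$ is the true weight domain value function. Lemma 1 shows that $V_j(z\mathbf 1)=\infty$ for $z<0$. By the argument giving (2), applied type by type, $V_j$ is finite at strictly positive weights.

### 5.1 Welfare

**Corollary 2.** *Let $W$ be admissible with $Z(W)=(0,\infty)$, and let $\zeta$ be strictly positive. Then $(T^nW)^*_j(\zeta)\to V_j(\zeta)$. If also $W\ge S$ and $G(z)/(1+z^q)$ is bounded on $(0,\infty)$ for some $q>0$, then*

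$$0\le(T^nW)_j^*(\zeta)-V_j(\zeta)=O(n^{-1/3}).$$

*Proof.* Condition 2 of epiconvergence gives $\liminf(T^nW)^*_j(\zeta)\ge V_j(\zeta)>-\infty$. Apply (3) and (4) with one weight below $\min_k\zeta_k$ and one above $\max_k\zeta_k$. This shows that the maximand defining $(T^nW)^*_j(\zeta)$ is at most $C-\|w\|/C$, uniformly in $n\ge1$. Near maximizers therefore have bounded promises and payoffs bounded below. For large $n$, Theorem 2 gives $(T^nW)^*_j(\zeta)\le V_j(\zeta)+C\delta$, and convergence follows.

If $W\ge S$, then $T^nW\ge S$. For the rate, take $z=\kappa=n^{-1/3}$, $L=n$ and $\varepsilon=0$. □

The rate applies to iteration from the first best in the taste shock and hidden endowment models with logarithmic utility or constant relative risk aversion above one.

### 5.2 Dual value iteration

Attach a multiplier $\eta_{km}\ge0$ to the constraint that type $k$ does not report $m\ne k$. Put

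$$\omega_{mm}=\pi_{jm}\zeta_m+\sum_{l\ne m}\eta_{ml},\qquad\omega_{km}=-\eta_{km}\ \ (k\ne m),\qquad\zeta'_l(m)=\frac{\sum_k\omega_{km}\pi_{kl}}{\pi_{jm}\pi_{ml}}.$$

The dual Bellman operator, which is the operator $T^{V,D}$ of MPS for this model, is

$$(DU)_j(\zeta)=\inf_{\eta\ge0}\sum_m\Big\{\sup_{a\in A}\Big[\sum_k\omega_{km}r_k(a)-\pi_{jm}c(a)\Big]+\beta\pi_{jm}U_m(\zeta'(m))\Big\}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold and suppose that $\mathcal A=\{(r(a),s):a\in A,\ s\ge c(a)\}$ is convex. Let $W$ be admissible with $Z(W)=(0,\infty)$. Then each $(D^nW^*)_j$ epiconverges to $V_j$. Convergence is uniform on compact subsets of the interior of $\operatorname{Dom}V_j$, which contains all strictly positive weights.*

*Proof.* See Appendix A. □

The set $\mathcal A$ is convex in the taste shock model. In any model it becomes convex when $A$ is replaced by the finitely supported lotteries on $A$. This replacement changes neither $H$ nor $D$. Without convexity, therefore, the dual iterates converge to the value of the problem with lotteries.

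## 6 Conclusion

Under Assumptions 1 and 2, an admissible initial function leads to the closed value function exactly when its iterates eventually assign finite welfare to each positive Pareto weight. Coercivity is not needed. We have not shown that an optimal plan exists or that the exponent $1/3$ is best possible. Problems with several privately informed agents, interdependent values or zero transition probabilities are outside our argument.

## Appendix A: Proofs

Let $\mu$ be the stationary distribution of $\pi$. By Assumption 1, $\mu$ is strictly positive and every row of $\pi^t$ converges to $\mu$.

### Proof of Lemma 1

Since $H(-1/i)=\infty$, there are $a^i$ and $k_i$ with $-r_{k_i}(a^i)/i-c(a^i)\ge i$. Also $r_k\le c+H(1)$ for every $k$. Hence $r_{k_i}(a^i)\to-\infty$.

Put $d^i=r(a^\circ)-r(a^i)$. Then $\|d^i\|\to\infty$ and $c(a^i)^+=o(\|d^i\|)$. Using $r_k\le c+H(1)$ again, the negative part of $d^i$ is $o(\|d^i\|)$. It follows that $\mu\cdot d^i\ge\frac12(\min_k\mu_k)\|d^i\|$ for large $i$.

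Let $t_i$ be the first date with $s_i:=\beta^{t_i-1}\mu\cdot d^i\le\xi/2$. Then $t_i\to\infty$, $s_i>\beta\xi/2$ for large $i$, and $\beta^{t_i-1}\|d^i\|$ is bounded. Therefore

$$\|\beta^{t_i-1}\pi^{t_i-n}d^i-s_i\mathbf 1\|\to0,\qquad\beta^{t_i-1}\big(c(a^i)-c(a^\circ)\big)^+\to0.$$

Pass to a subsequence on which $n<t_1<t_2<\cdots$ and each of these two sequences sums to at most $\xi/2$. Let $q\ge0$ be least with $s_1+\dots+s_q\ge\Phi$. This sum is at most $\Phi+\xi/2$. Set $b_{t_i}=a^i$ for $i\le q$, and $b_t=a^\circ$ at all other dates. □

### Proof of Theorem 2

The letter $C$ denotes constants of the kind described in the theorem. Expectations are conditional on $\theta_0=j$ unless stated otherwise. The hypothesis $\delta\le1$ implies $n\ge4$, $L\ge1$, $\kappa\le\delta$ and $\varepsilon\le\kappa\delta$. Fix an $n$-stage contract with $w(\varnothing)=w$ and payoff above $P$.

**Step 1: A bound on the contract.** For $t\le n$, put $\rho_t=r_{\theta_t}(a(\theta^t))$ and $c_t=c(a(\theta^t))$. Treat the terminal promise as one more period:

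$$\rho_{n+1}=\pi_{\theta_n}\cdot w(\theta^n),\qquad c_{n+1}=-W_{\theta_n}(w(\theta^n)).$$

All these variables are finite. For $t\le n+1$ and $z'\in Z(W)$,

$$c_t\ge z'\rho_t-G(z'). \tag{5}$$

Moreover $E\sum_{t\le n+1}\beta^{t-1}\rho_t=\pi_j\cdot w$ and $E\sum_{t\le n+1}\beta^{t-1}c_t<-P\le N$. Using (5) at $z_1$ and $z_2$,

$$c_t\ge\tfrac{z_1+z_2}2\rho_t+\tfrac{z_2-z_1}2|\rho_t|-C.$$

Summing bounds $E\sum\beta^{t-1}|\rho_t|$. Then (5) bounds the negative parts of the $c_t$, and the bound on total cost controls their positive parts. Thus

$$E\sum_{t=1}^{n+1}\beta^{t-1}(|\rho_t|+|c_t|)\le C. \tag{6}$$

Promise keeping also gives, for $t<n$,

$$\beta^tw_{\theta_{t+1}}(\theta^t)=E\Big[\sum_{s=t+1}^{n+1}\beta^{s-1}\rho_s\,\Big|\,\theta^{t+1}\Big]. \tag{7}$$

Let $\hat w(h)=w(h)+\varepsilon\mathbf 1/(1-\beta)$. By (1),

$$r_k(a(hm))+\beta\pi_k\cdot\hat w(hm)\le\hat w_k(h), \tag{8}$$

and the two sides differ by exactly $\varepsilon$ when $m=k$.

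**Step 2: Exit fines.** Let $t_0=\lceil n/2\rceil$. For $t_0\le|h|\le n-1$ we construct fines $y(h)\ge0$ and vectors $u(h)$ with $\pi u(h)\le\pi\hat w(h)$.

For $|h|=n-1$, put $y(h)=\|\hat w(h)-R^\circ\|$ and $u(h)=R^\circ-y(h)\mathbf 1$. For shorter $h$, proceed backwards and set

$$x_k(h)=\max_m\big\{r_k(a(hm))-\kappa^{-1}c(a(hm))^++\beta\pi_k\cdot u(hm)\big\}.$$

The induction hypothesis and (8) give $x(h)\le\hat w(h)$. Let $y(h)$ and $u(h)$ be supplied by Lemma 2 for this pair.

Define

$$e_t=\beta^tE\big[\pi_{\theta_t}\cdot(\hat w(\theta^t)-u(\theta^t))\big]\ge0.$$

By Assumption 1, $E\|w(\theta^{n-1})\|\le CE|w_{\theta_n}(\theta^{n-1})|$. So (6) and (7) give $e_{n-1}\le C$. For $t_0\le t\le n-2$, take $m=k$ in the definition of $x_k$ and apply Lemma 2:

$$e_t\le\gamma\big(e_{t+1}+\varepsilon+\kappa^{-1}\beta^tEc_{t+1}^+\big)+p_t,\qquad p_t:=\beta^tE\big(\hat w_{\theta_{t+1}}(\theta^t)-R^\circ_{\theta_{t+1}}\big)^+. \tag{9}$$

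By (5), $\rho_s^+\le(c_s^++G(L))/L$. With (6) and (7), this gives $p_t\le C(L^{-1}+\beta^{n/2}G(L))\le C\kappa\delta$. Summing (9) and using (6),

$$(1-\gamma)\sum_{t=t_0}^{n-1}e_t\le C/\kappa+Cn\kappa\delta.$$

The sum has at least $n/3$ terms, and $1/(\kappa n)\le\kappa\delta$. Hence there is a date $\tau\in[t_0,n-1]$ with

$$e_\tau\le C\kappa\delta. \tag{10}$$

**Step 3: The plan.** Let $\hat c(a)=(c(a)+G(z))^+$. Since $c(a)+G(z)\ge zr_k(a)$ for every $k$,

$$c(a)+G(z)\le\hat c(a)\le c(a)+G(z)+z|r_k(a)|. \tag{11}$$

Consider the following mechanism, in which fines are notional and measured in current utility. Let $h$ denote the past messages.

- At dates $t\le\tau$, the agent sends a message $m$, receives $a(hm)$ and pays $\kappa\hat c(a(hm))$.
- At dates $\tau<t<n$, he may send $m$, receive $a(hm)$ and pay $\kappa^{-1}c(a(hm))^+$. Alternatively he may exit.
- At date $n$, he must exit if he has not yet done so.
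- On exit at $h$, he pays $y(h)$ and receives $a^\circ$ from that date on.

By construction, the optimal continuation value of type $k$ at a node with $|h|\ge\tau$ is $u_k(h)$, leaving aside earlier fines. Let $J_k(\sigma)$ be the payoff of strategy $\sigma$ when $\theta_1=k$, and put $J_k^*=\max_\sigma J_k(\sigma)$.

There are finitely many exit nodes. Each determines the present value $\Phi\ge0$ of all fines along the path to it. Now abolish the fines. In their place, after each exit node use at dates $t>n$ the actions of Lemma 1 for that $\Phi$, with $\xi=\kappa\delta$. By the Markov property, this changes the payoff of every strategy and initial type by at most $\kappa\delta$.

In the resulting real mechanism, choose by backward induction a pure strategy $\sigma$ that is optimal at every node for every current type. Define a plan by running $\sigma$ on the agent's reports. This plan is simple. It is incentive compatible: before exit, a false report merely selects another type's choice at the current node, and after exit reports are ignored. Its utility vector satisfies

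$$\|R(\varnothing)-J^*\|\le\kappa\delta,\qquad\text{and also}\qquad J(\sigma)\ge J^*-2\kappa\delta\mathbf 1. \tag{12}$$

**Step 4: Utility.** For any strategy $\sigma'$, let $\hat C_k(\sigma')$ be the expected discounted sum of $\hat c$ through date $\tau$, given $\theta_1=k$. Start from $\pi u(h)\le\pi\hat w(h)$ at $|h|=\tau$ and apply (8) backwards. This gives

$$J(\sigma')+\kappa\hat C(\sigma')\le\hat w(\varnothing). \tag{13}$$

In particular, $J^*\le\hat w(\varnothing)$.

Let $\sigma^0$ be truthful through date $\tau$ and optimal afterwards under the notional fines. By the case $m=k$ of (8), and by (10),

$$\pi_j\cdot J^*\ge\pi_j\cdot J(\sigma^0)\ge\pi_j\cdot\hat w(\varnothing)-\kappa\,\pi_j\cdot\hat C(\sigma^0)-C\kappa\delta. \tag{14}$$

By (6), $\pi_j\cdot\hat C(\sigma^0)\le CG(z)$. So the non-negative vector $\hat w(\varnothing)-J^*$ has $\pi_j$-average at most $C\delta$. Assumption 1 and (12) now give

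$$\|J^*-w\|\le C\delta,\qquad\|R(\varnothing)-w\|\le C\delta.$$

**Step 5: Cost.** Combine (12), (13) at $\sigma$, and (14), and divide by $\kappa$:

$$\pi_j\cdot\hat C(\sigma)\le\pi_j\cdot\hat C(\sigma^0)+C\delta.$$

Let $X_1$ be the expected discounted cost of $\sigma$ through date $\tau$. Use the left inequality of (11) for $\sigma$ and the right inequality for $\sigma^0$. The terms in $G(z)$ cancel, and (6) gives

$$X_1\le E\sum_{t\le\tau}\beta^{t-1}c_t+C\delta.$$

By (5) and (6),

$$E\sum_{t=\tau+1}^{n+1}\beta^{t-1}c_t\ge-Cz-C\beta^{n/2}G(z)\ge-C\delta.$$

Hence $X_1\le-P+C\delta\le C$.

Let $X_2$ be the expected discounted sum of $c^+$ under $\sigma$ at dates after $\tau$ and before exit. Fines are non-negative and $r_k\le c+H(1)$, so

$$\pi_j\cdot J(\sigma)\le X_1+X_2+C-X_2/\kappa.$$

The left side is at least $-C$ by (12) and Step 4. Since $\kappa\le1/2$, it follows that $X_2\le C\kappa$.

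Finally, by Lemma 1 the discounted cost incurred from exit onwards is at most $C\beta^\tau+\kappa\delta$. Adding the three parts gives $-\pi_j\cdot F(\varnothing)\le-P+C\delta$. □

### Proof of Theorem 1

Let $\bar S^0$ be the upper semicontinuous envelope of the value function over simple incentive compatible plans.

**Lower limit.** Take such a plan, with $R(\varnothing)=w$. For large $n$, keep its actions through date $n$ and set

$$w(h)=R(h)+\beta^{n-|h|}\pi^{n-|h|}(w^\circ-R^\circ).$$

The added term does not depend on reports, so (1) still holds with $\varepsilon=0$. The terminal promise is $w^\circ$. The initial promise tends to $w$ and the payoff tends to that of the plan. A diagonal argument gives condition 2 of epiconvergence with limit $\bar S^0$. This holds for $T^nW$, and hence for $(T_{\varepsilon_n})^nW\ge T^nW$.

**Upper limit.** Suppose $\bigcup_mZ(T^mW)=(0,\infty)$. Let $w^n\to w$ and let $P<\limsup(T^nW)_j(w^n)$ be real. Fix $z_1<z_2$ in $Z(W)$.

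We apply Theorem 2 to $T^mW$ with horizon $n-m$. By (4), its constant $C$ does not depend on $m$. Given $\delta_0\in(0,1)$, make the following choices in order.

- Take $z<\delta_0/4$. By (4), the quantity $G(z)$ associated with $T^mW$ is bounded uniformly over large $m$.
- Take $\kappa\le1/2$ with $\kappa G(z)<\delta_0/4$ for all such $m$.
- Take $L$ with $1/(\kappa L)<\delta_0/4$.
- Take $m$ large enough that also $z,L\in Z(T^mW)$.

Then $\delta<\delta_0$ for all large $n$. We obtain simple incentive compatible plans with utility within $C\delta_0$ of $w^n$ and payoff at least $P-C\delta_0$, for infinitely many $n$. Letting $\delta_0\to0$ gives $\bar S^0_j(w)\ge P$, which is condition 1. If $Z(W)=(0,\infty)$, the same argument with $m=0$ covers $(T_{\varepsilon_n})^nW$.

**Identification.** The function $S$ is admissible and $Z(S)=(0,\infty)$, by (2). So $T^nS\to\bar S^0$. Since $S\le T^nS$, we have $S\le\bar S^0$, and therefore $\bar S=\bar S^0$. This proves sufficiency and the last two assertions.

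**Necessity.** Suppose that the interval $I=\bigcup_nZ(T^nW)$ is not $(0,\infty)$. It then has an endpoint $z^*\in(0,\infty)$, and there are positive $z_n\notin I$ with $z_n\to z^*$.

Since $z_n\notin Z(T^nW)$, there are a seed $j_n$ and an $n$-stage contract, with $\varepsilon=0$, such that

$$\pi_{j_n}\cdot(P^n+z_nw^n)\ge n.$$

Here $w^n$ is the initial promise and $P^n\in\mathbb R^K$ lists the payoffs conditional on the first type. Thus $N_n=\|(w^n,P^n)\|\to\infty$. Along a subsequence, $j_n=j$ and $(w^n,P^n)/N_n\to(d,e)\ne0$.

For each $z\in I$, (3) and (4) bound $P^n+zw^n$ above for large $n$. Hence $e+zd\le0$ for all $z\in I$, and so also for $z=z^*$. But $\pi_j\cdot(e+z^*d)\ge0$. Assumption 1 forces $e=-z^*d$, so $d\ne0$. Taking $z\in I$ with $z\ne z^*$ gives $(z-z^*)d\le0$. The non-zero coordinates of $d$ therefore share a sign, and $\mu\cdot d\ne0$.

Fix $Y>0$ and let $t_n$ be least with $\beta^{t_n}N_n\le Y$. Then $t_n\to\infty$. Along a further subsequence, $\beta^{t_n}N_n\to s\in[\beta Y,Y]$ and $n+t_n$ is strictly increasing. Play $a^\circ$ for $t_n$ periods, ignoring reports, and then start the $n$-th contract. This defines an $(n+t_n)$-stage contract. With $y=s\,\mu\cdot d$, its initial promise tends to $R^\circ+y\mathbf 1$ and its payoff tends to $F^\circ-z^*y$.

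If $T^nW\to\bar S$, then $\bar S_j(R^\circ+y\mathbf 1)\ge F^\circ-z^*y$. By (2), for every $z>0$,

$$(z-z^*)y\le H(z)/(1-\beta)-F^\circ-z\pi_j\cdot R^\circ.$$

Choose $z>0$ with $(z-z^*)\,\mu\cdot d>0$. Letting $Y\to\infty$ gives a contradiction. □

### Proof of Theorem 3

We use three standard results.

(a) Suppose a real concave function on a convex set has a finite supremum subject to finitely many affine inequalities, all of which hold strictly at some point of the set. Then this supremum equals the supremum of the Lagrangian at some non-negative multiplier (Luenberger 1969, Section 8.3, Theorem 1).

(b) Proper, lower semicontinuous convex functions epiconverge to such a function if and only if their conjugates epiconverge to its conjugate (Wijsman's theorem; Rockafellar and Wets 1998, Theorem 11.34).

(c) An epi-limit of convex functions is convex. If its effective domain has non-empty interior, convergence is uniform on compact subsets of that interior (ibid., Theorem 7.17).

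Replace each $W_j$ by its least concave majorant. This changes neither $W^*$ nor $Z(W)$, and it preserves admissibility. In $T_\varepsilon$ we may regard the planner as choosing points of the convex set $\mathcal A$. So $T_\varepsilon$ preserves concavity.

Let $X$ be concave and admissible. After substituting the promise keeping constraints, $(TX)^*_j(\zeta)$ is the value of a concave program with affine incentive constraints. Collecting terms in its Lagrangian shows that $(DX^*)_j(\zeta)$ is the dual value. Weak duality gives $(TX)^*\le DX^*$.

For $\varepsilon>0$, pooling on $a^\circ$ and a promise at which every $X_k$ is finite satisfies all the relaxed constraints strictly. If $(T_\varepsilon X)^*_j(\zeta)$ is finite, (a) shows that it equals the supremum of the unrelaxed Lagrangian at some $\eta\ge0$, plus $\varepsilon\sum\eta_{km}$. It is therefore at least $(DX^*)_j(\zeta)$. The same inequality is trivial if it is infinite. Thus

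$$(TX)^*\le DX^*\le(T_\varepsilon X)^*.$$

Since $D$ is monotone, induction gives

$$(T^nW)^*\le D^nW^*\le\big((T_{1/n})^nW\big)^*. \tag{15}$$

By Theorem 1, both $T^nW$ and $(T_{1/n})^nW$ converge to $\bar S$. Their negatives are proper and convex, and taking closures changes neither their epi-limit nor their conjugates. Our weighted conjugate differs from the usual one by an invertible linear change of variable. So (b) shows that both outer sequences in (15) epiconverge to $V$. By (c), they converge uniformly on compact subsets of the interior of each $\operatorname{Dom}V_j$. The middle sequence inherits both properties. □
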